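# Products of resolvents of equilibrium problems and Bregman totally asymptotically quasi-nonexpansive mappings in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $E=L_p[0,1]$, $1<p<\infty$, $p\ne2$, carry the Bregman distance of $\|\cdot\|^s/s$, $s>1$, and let $E_0=L_p[0,\frac12]$. We prove that a mapping from a bounded subset of $E_0$ into $E_0$ is the restriction of a finite product of resolvents of monotone equilibrium problems on $E$ if and only if it is Hölder continuous. For $s=p$ we determine the number of factors needed for a given exponent, with an error of at most three. If a Hölder mapping lowers the Bregman distance to every point of a nonempty bounded closed convex set $\Omega\subset E_0$ by a fixed amount, the problems can be chosen with common solution set $\Omega$. It follows that the mappings into $E_0$ which are uniform limits of such products are exactly the uniformly continuous ones that do not increase these distances. We also characterize, through products of resolvents, the uniformly continuous Bregman totally asymptotically quasi-nonexpansive self-mappings of bounded closed convex subsets of $E_0$.

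**Keywords :** Bregman quasi-nonexpansive mapping; system of equilibrium problems; resolvent; factorization; $L_p$ space

**2020 Mathematics Subject Classification :** 47H05; 47H09; 47J25; 46B80

---

## 1 Introduction

The distance introduced by Bregman [2] in 1967 allows projection and proximal methods to be used outside Hilbert spaces. Most such methods compose several resolvents in each iteration. This paper asks which mappings arise in this way.

**Definition 1.1.** *[2] Let $f$ be a convex, Gâteaux differentiable, real function on a real Banach space $E$. Its* Bregman distance *is*
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

Let $K\subset E$, and let $T:K\to K$ have a nonempty fixed point set $F(T)$.

(1) $T$ is *Bregman quasi-nonexpansive* if $D_f(\omega,Tx)\le D_f(\omega,x)$ for all $x\in K$ and $\omega\in F(T)$.

(2) $T$ is *Bregman totally asymptotically quasi-nonexpansive* [1, 8] if
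$$D_f(\omega,T^nx)\le D_f(\omega,x)+v_n\zeta(D_f(\omega,x))+\mu_n,\qquad x\in K,\ \omega\in F(T),\ n\ge1,$$
where $v_n,\mu_n\ge0$ tend to $0$, and $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$.

For a bifunction $H$ on $C\times C$, let $EP(H)$ be the set of $z\in C$ with $H(z,y)\ge0$ for all $y\in C$. The *resolvent* $Res^f_H(x)$ is the point $z\in C$ such that
$$H(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\qquad y\in C. \tag{1.1}$$

In 1996, Reich [3] introduced a class of Bregman nonexpansive type operators suited to composition. The theory was developed by Bauschke, Borwein and Combettes [4] and by Martín-Márquez, Reich and Sabach [7]. Resolvents of equilibrium problems were studied by Takahashi and Zembayashi [5] for $f=\|\cdot\|^2/2$, and by Reich and Sabach [6] for general $f$.

In 2016, Bunpatcharacharoen [1] proposed a shrinking projection scheme that combines two mappings of class (2) with the product
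$$R=Res^f_{H_N}\cdots Res^f_{H_2}Res^f_{H_1}. \tag{1.2}$$
There, as elsewhere in this literature, the product is controlled through the inequality
$$D_f(\omega,Rx)\le D_f(\omega,x),\qquad \omega\in\textstyle\bigcap_kEP(H_k). \tag{1.3}$$

How much information is lost in passing from (1.2) to (1.3)? For the usual distance in a Hilbert space, a great deal is lost. The product is then nonexpansive, and its iterates can be studied even without common solutions (see [11] for projections). In a Banach space, a single resolvent is still characterized by an inequality between two arbitrary points, namely Bregman firm nonexpansiveness; see Bauschke, Wang and Yao [9] and Aoyama, Kimura and Takahashi [10]. These one-factor results are the closest earlier work.

In this paper we treat products, in the setting
$$E=L_p[0,1],\quad 1<p<\infty,\quad p\ne2,\qquad f=\tfrac1s\|\cdot\|^s,\quad 1<s<\infty. \tag{1.4}$$
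The choice $s=2$ gives the distance of [5]. Let $E_0$ be the subspace of functions vanishing on $(\frac12,1]$. It is isometric to $L_p$, so it contains isometric copies of $\ell_p$ and $\ell_2$. The bifunctions are defined on $E\times E$. For $T:K\to E_0$, with $K\subset E_0$ bounded, and for a nonempty bounded closed convex set $\Omega\subset E_0$, we prove the following.

- If $T$ is Hölder continuous and lowers every $D_f(\omega,\cdot)$, $\omega\in\Omega$, by a fixed amount, then $T$ is *equal* on $K$ to a product (1.2) with common solution set $\Omega$ (Theorem 3.1).
- $T$ is a uniform limit of such products if and only if it is uniformly continuous and increases no $D_f(\omega,\cdot)$ (Corollary 3.3). In this sense (1.3) loses nothing but uniform continuity. Corollary 3.4 gives the corresponding description of class (2).
- If no common solution is required, $T$ is the restriction of a product if and only if it is Hölder continuous. For $s=p$, the number of factors needed for a given exponent is found to within three (Theorem 3.6).

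The set $K$ may be the whole unit ball of $E_0$. For compact sets we also obtain approximation theorems in $E$ itself (Corollary 3.5 and Theorem 3.7). We make no claim about general reflexive spaces.

The main device is to store the argument $x$ in an unused part of $[0,1]$. Adding a constant to the dual variable is a resolvent, and for $p\neq2$ it changes the local slope of the duality mapping. Hence a stored copy of $x$ can supply more monotonicity than was spent on creating it, and the surplus pays for an arbitrary motion. The copies are built from random Fourier features [16], combined over dyadic scales in the manner of Assouad [15].

## 2 Preliminaries

We assume (1.4) throughout. Put $q=p/(p-1)$, $s'=s/(s-1)$ and
$$\theta=\min\{q/2,\,2/q\}\in(0,1).$$
Then $E^*=L_q[0,1]$ and $g:=f^*=\|\cdot\|^{s'}/s'$. Let $E_0^*\subset E^*$ consist of the functions vanishing on $(\frac12,1]$. With the pointwise operations $ja=|a|^{q-1}\operatorname{sgn}a$ and $Ma=|a|^{q/2}\operatorname{sgn}a$, we have $\nabla g=(\nabla f)^{-1}$ and
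$$\nabla g(\xi)=\|\xi\|^{s'-q}j\xi\quad(\xi\ne0),\qquad D_f(\omega,\nabla g(\xi))=f(\omega)+g(\xi)-\langle\xi,\omega\rangle. \tag{2.1}$$
In estimates, $c$ and $C$ denote positive constants, and $\asymp$ means equivalence up to such constants.

By the inequalities of Xu and Roach [12] (see also [17, Theorem 2.7]), there is $r\ge2$ such that, on each bounded set,
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge c\|x-y\|^r, \tag{2.2}$$
and the same holds for $g$. Thus, on bounded sets, $\nabla f$ and $\nabla g$ are Hölder continuous and $D_f(x,y)\ge c\|x-y\|^r$.

The scalar relation $(a-b)(ja-jb)\asymp(Ma-Mb)^2$ gives
$$\langle\xi-\zeta,j\xi-j\zeta\rangle\asymp\|M\xi-M\zeta\|_2^2. \tag{2.3}$$
On bounded sets the Mazur map $M:L_q\to L_2$ is Hölder continuous and satisfies [13, Chapter 9]
$$\|\xi-\zeta\|_q\le C\|M\xi-M\zeta\|_2^{2/\max\{q,2\}}. \tag{2.4}$$
The same facts hold with $p$ in place of $q$.

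**Lemma 2.1.** *If $\|\xi\|$ and $\|\zeta\|$ lie in a fixed compact subset of $(0,\infty)$, then $\langle\xi-\zeta,\nabla g(\xi)-\nabla g(\zeta)\rangle\ge c\|M\xi-M\zeta\|_2^2$.*

***Proof.*** Write $\xi=a\hat\xi$ and $\zeta=b\hat\zeta$ with unit vectors $\hat\xi,\hat\zeta$. The left side equals
$$(a-b)(a^{s'-1}-b^{s'-1})+ab^{s'-1}(1-\langle\hat\xi,j\hat\zeta\rangle)+ba^{s'-1}(1-\langle\hat\zeta,j\hat\xi\rangle).$$
The last two brackets are nonnegative, and their sum is $\langle\hat\xi-\hat\zeta,j\hat\xi-j\hat\zeta\rangle$. By (2.3), the expression is at least $c((a-b)^2+\|M\hat\xi-M\hat\zeta\|_2^2)$, which gives the claim. □

We use the standard conditions on a bifunction $H:C\times C\to\mathbb R$, where $C\subset E$ is nonempty, closed and convex:

(A1) $H(x,x)=0$;

(A2) $H(x,y)+H(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}H(tz+(1-t)x,y)\le H(x,y)$;

(A4) $H(x,\cdot)$ is convex and lower semicontinuous.

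**Lemma 2.2.** *[6] Under (A1)–(A4), $Q=Res^f_H$ is a single-valued mapping of $E$ into $C$. For $x,y\in E$ and $\omega\in EP(H)$,*
$$\langle\nabla f(Qx)-\nabla f(Qy),Qx-Qy\rangle\le\langle\nabla f(x)-\nabla f(y),Qx-Qy\rangle, \tag{2.5}$$
$$D_f(\omega,Qx)+D_f(Qx,x)\le D_f(\omega,x). \tag{2.6}$$

For $H=0$, the resolvent is the Bregman projection onto $C$. By (2.5), resolvents map bounded sets to bounded sets, and then by (2.2) they are Hölder continuous on bounded sets.

A *product* will mean a mapping (1.2) in which each $H_k$ is defined on $E\times E$ and satisfies (A1)–(A4). Its *solution set* is $\bigcap_kEP(H_k)$. Every product is Hölder continuous on bounded sets and satisfies (1.3).

**Lemma 2.3.** *Let $\Omega\subset E$ be nonempty, closed and convex. Put $\varphi=\operatorname{dist}(\cdot,\Omega)^s/s$, and let $R_\kappa$, $\kappa>0$, be the resolvent of $\kappa\varphi(y)-\kappa\varphi(x)$. Its solution set is $\Omega$. On bounded sets, $\nabla\varphi$ and $R_\kappa^{-1}$ are Hölder continuous, and $R_\kappa\to I$ uniformly as $\kappa\to0$. If $\Omega\subset E_0$, then $\nabla\varphi(E_0)\subset E_0^*$ and $R_\kappa(E_0)\subset E_0$.*

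***Proof.*** The solution set is the set of minimizers of $\varphi$. Let $\Pi$ be the metric projection onto $\Omega$. Then $a=\nabla\varphi(z)=\nabla f(z-\Pi z)$ is an outer normal to $\Omega$ at $\Pi z$, and $z=\nabla g(a)+\Pi z$. For two such pairs,
$$\langle a-a',z-z'\rangle\ge\langle a-a',\nabla g(a)-\nabla g(a')\rangle,$$
so $\nabla\varphi$ is Hölder continuous on bounded sets by (2.2).

The point $z=R_\kappa x$ is characterized by $\nabla f(z)+\kappa\nabla\varphi(z)=\nabla f(x)$, and (2.6) bounds it independently of $\kappa$. This gives the statements on $R_\kappa^{-1}$ and on $\kappa\to0$. If $\Omega\subset E_0$, then on $(\frac12,1]$ both $\nabla f(z)$ and $\nabla\varphi(z)$ have the sign of $z$. The last two statements follow. □

A *configuration* is a bounded mapping from a set $K$ into an $L_q$ space. For any mapping $U$ on $K$ we write $\Delta U=U(x)-U(y)$. Relations involving $\Delta$ are required for all $x,y\in K$. For configurations in $E^*$, we call $\Phi\to\Psi$ a *step* if
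$$\langle\Delta\Phi-\Delta\Psi,\Delta\nabla g(\Psi)\rangle\ge0. \tag{2.7}$$
It *respects* a set $Z\subset E$, possibly empty, if
$$\langle\Phi(x)-\Psi(x),\nabla g(\Psi(x))-\omega\rangle\ge0,\qquad x\in K,\ \omega\in Z. \tag{2.8}$$
The next lemma combines the extension argument of [9] with the bifunction of [10].

**Lemma 2.4.** *If $\Phi\to\Psi$ is a step that respects $Z$, there is $H:E\times E\to\mathbb R$ satisfying (A1)–(A4) such that $Z\subset EP(H)$ and $Res^f_H(\nabla g(\Phi(x)))=\nabla g(\Psi(x))$ for $x\in K$.*

***Proof.*** The set
$$\Gamma=\{(\nabla g(\Psi(x)),\Phi(x)-\Psi(x)):x\in K\}\cup(Z\times\{0\})$$
is monotone, and its range lies in the interior of a closed ball $B\subset E^*$. Extend $\Gamma^{-1}$ to a maximal monotone operator and add the normal cone of $B$. The sum is maximal monotone by Rockafellar's theorem [14]. It has bounded domain, so it is surjective. Its inverse $A$ is a maximal monotone extension of $\Gamma$ with domain $E$ and bounded range.

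Put $H(z,y)=\max_{a\in Az}\langle a,y-z\rangle$. Conditions (A1), (A2) and (A4) are immediate. Condition (A3) holds because $A$ has bounded range and its graph is closed under strong–weak limits of sequences. If $0\in A\omega$, then $\omega\in EP(H)$. If $\nabla f(x)-\nabla f(z)\in Az$, then (1.1) holds. □

We may cut $(\frac12,1]$ into any finite number of intervals, called *slots*. After rescaling, each slot is a copy of any chosen standard atomless probability space. These identifications are isometric, preserve the pairing and commute with $j$. We write elements of $E^*$ as tuples whose first entry lies in $E_0^*$. A number placed in a slot stands for a constant function.

In the next two lemmas, $h:K\to L_2[0,1]$ is bounded and $d=d(x,y)=\|\Delta h\|_2$. A *code* is a mapping $F$ from $K$ into a slot, uniformly bounded in $L_\infty$, such that $(F(x),F(y))$ and $(F(y),F(x))$ have the same joint distribution for all $x,y$. In particular, the distribution of $F(x)$ does not depend on $x$.

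**Lemma 2.5.** *Let $0<\sigma\le2$, $\sigma'>\theta\sigma$ and $a,b>0$. There are a code $F$ and numbers $w,v$ such that*
$$\langle\Delta F,\Delta j(w+\mu F)\rangle\le a\,d^{\sigma}\qquad(0\le\mu\le1), \tag{2.9}$$
$$\langle\Delta F,\Delta j(v+\mu F)\rangle\ge b\,d^{\sigma'}\qquad(\tfrac12\le\mu\le1). \tag{2.10}$$

***Proof.*** Put $\varepsilon=\sigma'-\theta\sigma$ and $\beta=\sigma/\max\{q,2\}$. Take three independent objects: a linear isometry $W$ of $L_2[0,1]$ into a space of centered Gaussian variables, a uniform phase $\vartheta\in[0,2\pi)$, and an integer $k\ge0$ with $\mathbb P(k=n)$ proportional to $2^{-\varepsilon n}$. Define
$$X(x)=\cos\big(2^kW(h(x))+\vartheta\big),\qquad F(x)=2^{-\beta k}M^{-1}X(x).$$
Given $k$, the phase at $x$ is uniform modulo $2\pi$ and independent of the phase difference, which is symmetric. Hence $F$ is a code, and $|F|\le1$. Also
$$\mathbb E[(\Delta X)^2\mid k]=1-e^{-4^kd^2/2}\asymp\min\{1,4^kd^2\}.$$

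Put $\Sigma(t)=\sum_{n\ge0}2^{-nt}\min\{1,4^nd^2\}$. Since $\min\{1,u^2\}\le u^\sigma$, we have $\Sigma(\varepsilon+\sigma)\le Cd^\sigma$. Since $d$ is bounded, one term with $2^{-n}\asymp d$ gives $\Sigma(\sigma')\ge cd^{\sigma'}$.

By (2.3),
$$\langle\Delta F,\Delta j(\mu F)\rangle\asymp\mu^{q-1}\Sigma(\varepsilon+q\beta).$$
For $L\ge2$, the mean value theorem gives
$$\langle\Delta F,\Delta j(L+\mu F)\rangle\asymp\mu L^{q-2}\|\Delta F\|_2^2,$$
with constants independent of $L$.

If $q>2$, then $M$ is Lipschitz on $[-1,1]$, so $\|\Delta F\|_2^2\ge c\Sigma(\varepsilon+2\beta)=c\Sigma(\sigma')$. With $w=0$ and $v=L$ we obtain (2.9) and (2.10) with constants $C$ and $cL^{q-2}$.

If $q<2$, then $M^{-1}$ is Lipschitz on $[-1,1]$, so $\|\Delta F\|_2^2\le C\Sigma(\varepsilon+\sigma)$. With $w=L$ and $v=0$ we obtain them with constants $CL^{q-2}$ and $c$.

In both cases the ratio of the second constant to the first exceeds $b/a$ for large $L$. Multiplying $F,w,v$ by $\eta>0$ multiplies both constants by $\eta^q$, and a suitable $\eta$ finishes the proof. □

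For $\sigma'=\sigma$, a code can pay for a new copy of itself and leave a surplus. This can be repeated indefinitely within a bounded set.

**Lemma 2.6.** *Let $0<\gamma\le2$. There is $B$ such that, for every $n$, there is a continuous path $\Theta_t$, $0\le t\le m$, of configurations in finitely many slots with the following properties. Here $m$ is an integer depending on $n$.*

(1) *The path is affine on each interval $[i-1,i]$. In each slot it has the form $a(t)+b(t)F$ for one code $F$.*

(2) *$\|\Theta_t(x)\|$ is independent of $x$ and at most $B$, and $\langle\Delta\Theta_0,\Delta j\Theta_0\rangle\le d^2$.*

(3) *On each interval $[i-1,i]$, $-\langle\Delta\dot\Theta_t,\Delta j\Theta_t\rangle\ge0$. On $n$ of these intervals, called productive, this quantity is at least $d^\gamma$.*

***Proof.*** Fix $\theta_1\in(\theta,1)$, and put $\sigma_1=2$ and $\sigma_{i+1}=\max\{\gamma,\theta_1\sigma_i\}$. In slot $i$ take $F_i,w_i,v_i$ from Lemma 2.5 with $(\sigma,\sigma',a,b)=(\sigma_i,\sigma_{i+1},1,4)$. Eventually $\sigma_i=\gamma$, and from then on we use copies of a single triple.

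Start with $w_1+F_1$ in slot 1 and zero elsewhere. Stage $i$ consists of three affine motions, each of duration one.

(a) Slot $i$ moves from $w_i+F_i$ to $v_i+F_i$, and slot $i+1$ from $0$ to $w_{i+1}$.

(b) Slot $i$ moves to $v_i+F_i/2$, and slot $i+1$ to $w_{i+1}+F_{i+1}$.

(c) Slot $i$ moves to $0$.

The quantity in (3) vanishes during (a). During (b) it is at least $2d^{\sigma_{i+1}}-d^{\sigma_{i+1}}$, by (2.9) and (2.10). During (c) it is nonnegative, because $j$ is increasing. Stop after $n$ stages with $\sigma_{i+1}=\gamma$.

At most two slots are nonzero at any time, and the triples come from a finite list independent of $n$. This gives $B$. The remaining claims follow from the definition of a code and (2.9). □

## 3 Main Results

In Theorems 3.1 and 3.2 and in Corollary 3.3, $K\subset E_0$ is bounded and $\Omega\subset E_0$ is nonempty, bounded, closed and convex. We put $\Omega_\rho=\{z\in E:\operatorname{dist}(z,\Omega)\le\rho\}$.

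**Theorem 3.1.** *Assume (1.4). Let $T:K\to E_0$ be Hölder continuous, and suppose that for some $\delta>0$,*
$$D_f(\omega,Tx)\le D_f(\omega,x)-\delta,\qquad x\in K,\ \omega\in\Omega. \tag{3.1}$$

(1) *There are bifunctions $H_1,\dots,H_N$ on $E\times E$, satisfying (A1)–(A4), such that $\bigcap_kEP(H_k)=\Omega$ and*
$$Tx=Res^f_{H_N}\cdots Res^f_{H_1}x,\qquad x\in K.$$

(2) *For every $\varepsilon>0$ there is a product $R$ whose solution set contains some $\Omega_\rho$, $\rho>0$, such that for $x\in K$ the function $\nabla f(Rx)-\nabla f(Tx)$ vanishes on $[0,\frac12]$ and has norm at most $\varepsilon$.*

***Proof.*** We prove (2) first, by constructing a finite chain of steps. The parameters $\kappa,e,\eta,n,\iota$ and a mesh size are chosen in this order.

*The starting point.* Let $\varphi$ be as in Lemma 2.3 and let $\kappa,e\in(0,1]$. For $\zeta\in E_0^*$ and $b\ge0$ put
$$G(\zeta,b)=\tfrac1{s'}(\|\zeta\|^q+b^q+e^q)^{s'/q},\qquad Z(\zeta)=(\|\zeta\|^q+2e^q)^{s'/q-1}j\zeta .$$
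For each $x\in K$ there is $\zeta_0=\zeta_0(x)\in E_0^*$ with
$$\nabla f(x)=(1+e)\zeta_0+\kappa\nabla\varphi(Z(\zeta_0)). \tag{3.2}$$
To see this, fix $\chi\in E^*$ vanishing on $[0,\frac12]$ with $\|\chi\|^q=2e^q$, and write $z^0$ for the $E_0$-component of $z$. Minimize the coercive convex function
$$z\mapsto f(z)+\frac{\kappa\varphi(z^0)-\langle\nabla f(x),z\rangle}{1+e}-\langle\chi,z\rangle .$$
At the minimizer, $\nabla f(z)=\zeta_0+\chi$ with $\zeta_0\in E_0^*$. Then $z^0=Z(\zeta_0)$, and (3.2) holds.

Comparison with $z=0$ bounds the minimizers independently of $x,\kappa,e$. Hence $\zeta_0\to\nabla f(x)$ and $Z(\zeta_0)\to x$ uniformly on $K$ as $\kappa,e\to0$.

Put $\zeta_1=\nabla f(Tx)$. By (3.1), $K$ has positive distance from $\Omega$. So there is $m_0>0$ such that, for all sufficiently small $\kappa$ and $e$, we have $\varphi(Z(\zeta_0))\ge m_0$ and, by (2.1),
$$G(\zeta_1,e)-G(\zeta_0,e)-\langle\zeta_1-\zeta_0,\omega\rangle\le-\delta/2,\qquad\omega\in\Omega. \tag{3.3}$$

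Let $\Phi_0$ be any configuration with first entry $\zeta_0$ whose other entries have total norm $2^{1/q}e$. The $E_0$-component of $\nabla g(\Phi_0)$ is $Z(\zeta_0)$. By (3.2) and the convexity of $\varphi$,
$$\langle\nabla f(x)-\Phi_0(x),\nabla g(\Phi_0(x))-\omega\rangle\ge\kappa m_0-Ce,\qquad\omega\in\Omega, \tag{3.4}$$
with $C$ independent of $\kappa$ and $e$. Fix a small $\kappa$, and then $e\le\varepsilon/2$ so small that the right side is positive.

From now on $d=\|\Delta M\zeta_0\|_2$. By (2.4), $\zeta_0$ is Hölder continuous with respect to $d$. By (3.2) and Lemma 2.3, so is $x$, and therefore so is $\zeta_1$.

*The path.* For $0\le u\le1$ put
$$\zeta_u=(1-u)\zeta_0+u\zeta_1,\qquad \ell_u=(1-u)G(\zeta_0,e)+uG(\zeta_1,e),\qquad r_u=(s'\ell_u)^{q/s'},$$
and define $b_u>0$ by
$$\|\zeta_u\|^q+b_u^q+e^q=r_u .$$
Convexity of $G(\cdot,e)$ gives $b_u\ge e$, and $b_0=b_1=e$. Thus $r_u$ and $b_u$ are Lipschitz functions of $(u,\zeta_0,\zeta_1)$ on bounded sets. It follows that there are $\gamma\in(0,2]$ and $C_1$ such that
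$$\big\|\Delta\big[(r_u-\nu)^{s'/q-1}(j\zeta_u,jb_u)\big]\big\|\le C_1d^\gamma,\qquad 0\le u\le1,\quad 0\le\nu\le e^q. \tag{3.5}$$

Apply Lemma 2.6 with this $\gamma$ and with $n$ to be chosen. Let $u(t)$ start at $0$, increase at rate $1/n$ on the productive intervals, and be constant on the others. Take $\eta,\iota>0$ with $(\eta B)^q\le e^q/4$ and $\iota m\le e^q/4$. Define
$$a_t=(e^q-\|\eta\Theta_t\|^q-\iota t)^{1/q},\qquad \Phi_t=(\zeta_{u(t)},\,b_{u(t)},\,a_t,\,\eta\Theta_t).$$
The number $a_t$ does not depend on $x$. The path $\Phi_t$ is Lipschitz in $t$, uniformly in $x$. It satisfies $\|\Phi_t\|^q=r_{u(t)}-\iota t$, and $\Phi_0$ has the form required in (3.4).

Write $\nabla g(\Phi_t)=\lambda_t\,j\Phi_t$, where $\lambda_t=(r_{u(t)}-\iota t)^{s'/q-1}$. Then $0<\lambda_-\le\lambda_t\le\lambda_+$, with bounds independent of $\eta,n,\iota$.

The factor $\lambda_t$ depends on $x$, and here we use the symmetry of codes. If $U$ is, in each slot, an affine function of the code of that slot, then $\langle\Delta U,j\Theta_t(x)\rangle=-\langle\Delta U,j\Theta_t(y)\rangle$. Therefore
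$$\langle\Delta U,\Delta(\lambda_tj\Theta_t)\rangle=\tfrac12(\lambda_t(x)+\lambda_t(y))\,\langle\Delta U,\Delta j\Theta_t\rangle. \tag{3.6}$$

*Verification of (2.7).* Consider first the passage from the configuration $x\mapsto\nabla f(x)$ to $\Phi_0$. The two scalar slots contribute nothing. By (3.2), (3.6) and the monotonicity of $\nabla\varphi$, the left side of (2.7) is at least
$$e\langle\Delta\zeta_0,\Delta Z(\zeta_0)\rangle-\lambda_+\eta^qd^2 .$$
Lemma 2.1, applied to $\zeta_0+\chi$, bounds the first term below by $cd^2$. We fix $\eta$ so small that this passage is a step. This choice is independent of $n$, because $B$ is.

Next consider $\Phi_{t-\tau}\to\Phi_t$, where $\tau>0$ and both times lie in one interval $[i-1,i]$. The slot containing $a_t$ contributes nothing, since its increment is independent of $x$. On a nonproductive interval the first two entries do not move, so (2.7) follows from (3.6) and Lemma 2.6(3).

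On a productive interval, the increment of the first two entries has norm at most $C_2\tau/n$, with $C_2$ independent of $n$ and $\iota$. By (3.5) and (3.6), the left side of (2.7) is at least
$$\tau\big(\lambda_-\eta^q-2C_1C_2/n\big)d^\gamma .$$
We fix $n$ so large that this is nonnegative. Then every subdivision of $[0,m]$ containing the integers gives a chain of steps.

*Verification of (2.8).* Let $z_t=\nabla g(\Phi_t(x))$ and $\omega\in\Omega\subset E_0$. By (2.1), at noninteger times,
$$\frac{d}{dt}D_f(\omega,z_t)=\dot u(t)\Big[\Big(1-\frac{\iota t}{r_{u(t)}}\Big)^{s'/q-1}(\ell_1-\ell_0)-\langle\zeta_1-\zeta_0,\omega\rangle\Big]-\frac{\iota\lambda_t}{q}.$$
By (3.3), we can fix $\iota$ so small that the square bracket is negative for all $x,\omega,t$. The three point identity now gives
$$\begin{aligned}\langle\Phi_{t-\tau}-\Phi_t,z_t-\omega\rangle&=D_f(\omega,z_{t-\tau})-D_f(\omega,z_t)-D_f(z_t,z_{t-\tau})\\&\ge\tau\iota\lambda_-/q-\|\Phi_t-\Phi_{t-\tau}\|\,\|z_t-z_{t-\tau}\|.\end{aligned}$$
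The last term is $o(\tau)$ uniformly, because $\Phi_t$ is Lipschitz in $t$ and $\nabla g$ is uniformly continuous on bounded sets.

Choose a sufficiently fine uniform subdivision. Together with (3.4), this shows that in each of the finitely many steps the left side of (2.8) has a positive lower bound on $K\times\Omega$. The configurations are bounded, so every step respects $\Omega_\rho$ for some $\rho>0$.

Lemma 2.4 yields a product $R$ whose solution set contains $\Omega_\rho$, with $\nabla f(Rx)=\Phi_m(x)$ on $K$. The first entry of $\Phi_m(x)$ is $\nabla f(Tx)$, and the others have total norm at most $2^{1/q}e\le\varepsilon$. This proves (2).

*Proof of (1).* By Lemma 2.3, for small $\kappa'>0$ the mapping $T'=TR_{\kappa'}^{-1}$ on $R_{\kappa'}(K)\subset E_0$ is Hölder continuous and satisfies (3.1) with $\delta/2$. Let $R$ be given by (2) for $T'$. The difference $\nabla f(Rx)-\nabla f(T'x)$ annihilates $E_0$. Hence $\nabla f\circ R\to\nabla f\circ T'$ satisfies (2.7), and (2.8) on $\Omega$, with equality. Lemma 2.4 provides one more resolvent $Q$. Then $T=QRR_{\kappa'}$ on $K$. Every factor has a solution set containing $\Omega$, and that of $R_{\kappa'}$ is exactly $\Omega$. □

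**Theorem 3.2.** *Assume (1.4). For every $\varepsilon>0$ there is $\mu=\mu(K,\Omega,\varepsilon)>0$ with the following property. If $T:K\to E_0$ is uniformly continuous and*
$$D_f(\omega,Tx)\le D_f(\omega,x)+\mu,\qquad x\in K,\ \omega\in\Omega, \tag{3.7}$$
*then some product $R$ with solution set $\Omega$ satisfies $\sup_K\|Rx-Tx\|\le\varepsilon$. Alternatively, $R$ can be chosen with a solution set containing some $\Omega_\rho$, $\rho>0$.*

***Proof.*** We take $\mu\le1$, so that (3.7) confines $T(K)$ to a ball independent of $T$. By (2.2), there is $\rho_0>0$ such that, for small $\mu$, the conditions
$$\operatorname{dist}(x,\Omega)<\rho_0,\qquad D_f(\omega,z)\le D_f(\omega,x)+\mu\quad(\omega\in\Omega)$$
imply $\|z-x\|\le\varepsilon/4$. At such points $x$, every product whose solution set contains $\Omega$ is within $\varepsilon/2$ of $T$. It remains to treat $K'=\{x\in K:\operatorname{dist}(x,\Omega)\ge\rho_0\}$.

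Let $P$ be the Bregman projection onto $\Omega$. On $K'$ we have $D_f(Px,x)\ge m_1>0$. Put
$$T_1x=\nabla g\big((1-a)\nabla f(Tx)+a\nabla f(Px)\big),$$
where $a\in(0,1)$ is chosen, independently of $T$, so that $\|T_1x-Tx\|\le\varepsilon/4$. Require also $\mu\le am_1/2$. Convexity of $g$, (2.1) and (2.6) give
$$D_f(\omega,T_1x)\le D_f(\omega,x)-am_1/2,\qquad x\in K',\ \omega\in\Omega .$$

The mapping $T_1:K'\to E_0$ is bounded and uniformly continuous, and so it is a uniform limit of Hölder mappings into $E_0$. Indeed, the Mazur map reduces this to approximating a bounded uniformly continuous mapping $S$ between subsets of Hilbert spaces by Lipschitz mappings. For $t>0$ there is $C_t$ with $\|Sx-Sy\|\le t+C_t\|x-y\|$. On a maximal $\nu$-separated subset, $S$ is $(t/\nu+C_t)$-Lipschitz. Its Kirszbraun extension [13, Chapter 1] differs from $S$ by at most $2t+2C_t\nu$.

Thus there is a Hölder mapping $T_2:K'\to E_0$, within $\varepsilon/4$ of $T_1$, that satisfies (3.1) with $\delta=am_1/4$. Theorem 3.1(2) gives a product $R'$, within $\varepsilon/4$ of $T_2$ on $K'$, whose solution set contains some $\Omega_\rho$. Then $R'$ is within $3\varepsilon/4$ of $T$ on $K$. For small $\kappa$, the product $R_\kappa R'$ is within $\varepsilon$ of $T$ and has solution set $\Omega$. □

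**Corollary 3.3.** *Assume (1.4). A mapping $T:K\to E_0$ is a uniform limit on $K$ of products with solution set $\Omega$ if and only if it is uniformly continuous and $D_f(\omega,Tx)\le D_f(\omega,x)$ for all $x\in K$ and $\omega\in\Omega$.*

***Proof.*** Products have both properties, and both pass to uniform limits. The converse follows from Theorem 3.2. □

**Corollary 3.4.** *Assume (1.4). Let $K\subset E_0$ be bounded, closed and convex, and let $T:K\to K$ be uniformly continuous with $F(T)\ne\emptyset$. Then $T$ is Bregman totally asymptotically quasi-nonexpansive if and only if there are products $R^{(n)}$ with solution set $F(T)$ such that*
$$\lim_{n\to\infty}\ \sup_{x\in K}\|T^nx-R^{(n)}x\|=0 .$$

***Proof.*** Since $D_f$ is bounded on $K\times K$, the mapping $T$ belongs to this class exactly when
$$D_f(\omega,T^nx)-D_f(\omega,x)\le\mu_n',\qquad x\in K,\ \omega\in F(T), \tag{3.8}$$
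for some nonnegative $\mu_n'\to0$. If the products exist, (3.8) follows from (1.3) and the uniform continuity of $D_f$ on bounded sets.

Conversely, assume (3.8). Its left side is affine and continuous in $\omega$, so it holds on the closed convex hull $\Omega$ of $F(T)$. Taking $x=\omega\in\Omega$ gives $T^n\omega\to\omega$, and then $T\omega=\omega$ by continuity. Thus $\Omega=F(T)$. Now apply Theorem 3.2 to $T^n$, using that $\mu$ does not depend on the mapping. □

For compact sets the subspace $E_0$ is not needed.

**Corollary 3.5.** *Assume (1.4). Let $K\subset E$ be compact, and let $\Omega\subset E$ be nonempty, compact and convex. A mapping $T:K\to E$ is a uniform limit on $K$ of products with solution set $\Omega$ if and only if it is continuous and $D_f(\omega,Tx)\le D_f(\omega,x)$ for all $x\in K$ and $\omega\in\Omega$.*

***Proof.*** Only sufficiency needs proof. Let $V:E\to E_0$ be the linear isometry given by $Vx(t)=2^{1/p}x(2t)$ on $[0,\frac12]$. It preserves $D_f$. Given $\varepsilon>0$, Theorem 3.2 provides a product $R$ whose solution set contains some $(V\Omega)_\rho$, with $\|RVx-VTx\|\le\varepsilon$ on $K$.

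For $n\ge2$, let $U_n$ be the surjective linear isometry of $E$ that rescales $[0,\frac12]$ affinely onto $[0,1-\frac1n]$ and $(\frac12,1]$ onto the remaining interval. Then $U_nV\to I$ strongly, hence uniformly on compact sets. Consequently $U_n^{-1}\to V$ uniformly on $K\cup\Omega$.

Since $U_n$ preserves $f$, the mapping $U_nRU_n^{-1}$ is a product. For large $n$ its solution set contains $\Omega$. It is also within $2\varepsilon$ of $T$ on $K$, because $R$ is uniformly continuous on bounded sets. Composing it with $R_\kappa$, for small $\kappa$, makes the solution set equal to $\Omega$. □

We now drop the requirement of a common solution and count the factors. For $0<\alpha\le1$, say that $T$ has *Bregman exponent* $\alpha$ on $K$ if $D_f(Tx,Ty)\le L\,D_f(x,y)^\alpha$ for some $L$ and all $x,y\in K$.

**Theorem 3.6.** *Assume (1.4). Let $K\subset E_0$ be bounded and let $T:K\to E_0$.*

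(1) *$T$ is the restriction of a product if and only if it is Hölder continuous.*

(2) *Let $s=p$. Every product of $N$ resolvents has Bregman exponent $\theta^N$ on $K$. Conversely, if $N\ge3$ and $T$ has Bregman exponent $\alpha>\theta^{N-2}$, then $T$ is the restriction of a product of $N$ resolvents.*

(3) *Let $s=p$, and let $N(\alpha)$ be the least number of factors that suffices for all such $K$ and all $T$ with Bregman exponent $\alpha$. Then*
$$\frac{\log\alpha}{\log\theta}\le N(\alpha)\le\frac{\log\alpha}{\log\theta}+3 .$$

***Proof.*** (1) Necessity was noted after Lemma 2.2. For $\xi_0\in E_0^*$, the resolvent of $\langle\xi_0,x-y\rangle$ is $Qx=\nabla g(\nabla f(x)+\xi_0)$. It preserves $E_0$, and its inverse is Hölder continuous on bounded sets. If $T$ is Hölder continuous and $\|\xi_0\|$ is large, then by (2.1) the mapping $TQ^{-1}$ satisfies (3.1) on $Q(K)$ with $\Omega=\{0\}$. Theorem 3.1(1) applies.

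(2) Now $\nabla g=j$. Write $\xi=\nabla f(x)$ and $d=\|\Delta M\xi\|_2$. Note that $M\xi=|x|^{p/2}\operatorname{sgn}x$, and that a scalar comparison gives $D_f(x,y)\asymp d^2$. Put $\beta_1=2/\max\{q,2\}$ and $\beta_2=2/\max\{p,2\}$. Checking the cases $q>2$ and $q<2$ shows that
$$\beta_1+\beta_2\theta=2\theta. \tag{3.9}$$
By (2.4), $\|\Delta\xi\|\le Cd^{\beta_1}$ and $\|\Delta x\|\le Cd^{\beta_2}$ on bounded sets.

Let $d'$ be the value of $d$ at the images of $x,y$ under a resolvent. Then (2.3) and (2.5) give $d'^2\le Cd^{\beta_1}d'^{\beta_2}$. Hence $d'\le Cd^\theta$ by (3.9). Iterating proves the first assertion.

For the converse, put $m=N-2$. The hypothesis on $T$ gives
$$\langle\tfrac12\Delta\xi-\Delta\nabla f(T),\Delta T\rangle\ge-Cd^{\beta_1+\beta_2\alpha}-Cd^{2\alpha}.$$
By (3.9), $\beta_1+\beta_2t\ge2t$ for $0\le t\le\theta$. Since $\alpha>\theta^m$, both exponents on the right exceed $2\theta^m$. Choose $\theta_1\in(\theta,1)$ close to $\theta$, and put $\sigma_k=2\theta_1^{k-1}$. As $d$ is bounded, the right side is at least $-C_3d^{\sigma_{m+1}}$.

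Choose $a>0$ with $2^{-q}\langle\Delta\xi,\Delta j\xi\rangle\ge ad^2$, and put $b=2\max\{a,C_3\}$. For $k=1,\dots,m$, take $F_k,w_k,v_k$ from Lemma 2.5 with parameters $(\sigma_k,\sigma_{k+1},a,b)$. Write $Y_k=v_k+F_k/2$ and define
$$\begin{aligned}\Phi_0&=(\xi,0,\dots,0),\\ \Phi_k&=(\xi/2,\,Y_1,\dots,Y_{k-1},\,w_k+F_k,\,0,\dots,0),\qquad1\le k\le m,\\ \Phi_{m+1}&=(\nabla f(Tx),Y_1,\dots,Y_m),\\ \Phi_{m+2}&=(\nabla f(Tx),0,\dots,0).\end{aligned}$$

We check (2.7) entry by entry. In $\Phi_0\to\Phi_1$, the first entry contributes at least $ad^2$ and slot 1 at least $-ad^2$. In $\Phi_k\to\Phi_{k+1}$ with $1\le k\le m$, slot $k$ contributes at least $\frac b2d^{\sigma_{k+1}}$. The only other contribution is at least $-ad^{\sigma_{k+1}}$ if $k<m$, and at least $-C_3d^{\sigma_{m+1}}$ if $k=m$. In the last passage every contribution is zero. So we have $N$ steps, and Lemma 2.4 applies with $Z=\emptyset$.

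(3) The upper bound follows from (2) with $N=\lfloor\log\alpha/\log\theta\rfloor+3$. For the lower bound, fix $0\ne x_0\in E_0$ and let $T(tx_0)=t^\alpha x_0$ for $0\le t\le1$. This mapping has Bregman exponent $\alpha$ and no larger one. A factorization with $N$ factors therefore forces $\theta^N\le\alpha$. □

In particular, for $s=p$, three factors suffice for every such mapping with Bregman exponent 1, however large the constant $L$ is. For approximation on compact sets, two suffice.

**Theorem 3.7.** *Assume (1.4) with $s=p$. Every continuous mapping $T$ from a compact set $K\subset E$ into $E$ is a uniform limit on $K$ of products of two resolvents.*

***Proof.*** Write $\xi=\nabla f(x)$. Using a finite partition of unity, choose a Lipschitz mapping $S:E^*\to E^*$ such that $\xi/2+S(\xi)$ is as close as we wish to $\nabla f(Tx)$ on $K$.

Divide $[0,1]$ into $n$ equal cells, and let $\mathbb E_n$ be averaging over cells. Let $a$ and $b$ be the step functions whose values on a cell are the means of $\xi$ over its left and right halves. Put $\tau=\mathbb E_nS(a)$. As $n\to\infty$, we have $a,b\to\xi$ and $\tau\to S(\xi)$ uniformly on $K$. Fix a large $n$ and define
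$$\Psi=v+a/2\ \text{ on the left halves},\qquad\Psi=w+b/2+2\tau\ \text{ on the right halves}.$$

The functions $a/2$ and $b/2+2\tau$ take values in a fixed interval $[-L,L]$. Let $\Lambda_1$ be the infimum of the difference quotients of $j$ on $[v-L,v+L]$, and let $\Lambda_2$ be their supremum on $[w-L,w+L]$. The ratio $\Lambda_1/\Lambda_2$ can be made arbitrarily large. For $q>2$ take $w=0$ and $v$ large, and for $q<2$ take $v=0$ and $w$ large.

Since $j\Psi$ is constant on half-cells,
$$\begin{aligned}\langle\Delta\xi-\Delta\Psi,\Delta j\Psi\rangle&=\int_{\rm left}\tfrac12\Delta a\,\Delta j\Psi+\int_{\rm right}(\Delta\Psi-4\Delta\tau)\,\Delta j\Psi\\&\ge\tfrac18\Lambda_1\|\Delta a\|_2^2-2\Lambda_2\|\Delta\tau\|_2^2 .\end{aligned}$$
Now $\tau$ is a Lipschitz function of $a$ in a finite-dimensional space. So this is nonnegative for suitable $v,w$, and $\xi\to\Psi$ is a step.

The passage from $\Psi$ to
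$$\mathbb E_n\Psi-\tfrac12(v+w)=\tfrac14(a+b)+\tau$$
satisfies (2.7) with equality, and its endpoint is close to $\xi/2+S(\xi)$. Lemma 2.4 and the uniform continuity of $\nabla g$ on bounded sets complete the proof. □

**Remark 3.8.** The restrictions in these results cannot simply be deleted.

(1) For $p=s=2$ every product is nonexpansive, so none of the theorems of this section extends to that case.

(2) Theorem 3.1(1) fails for $\delta=0$. By (2.6), a product that preserves $D_f(\omega,x)$ for a common solution $\omega$ must fix $x$. This excludes $T=-I$ on the unit sphere of $E_0$, with $\Omega=\{0\}$.

(3) Corollary 3.3 fails if $E_0$ is replaced by $E$. If $z=Res^f_Hx$ is an interior point of $EP(H)$, then $H(z,y)\le-H(y,z)\le0$ for $y$ near $z$, and (1.1) forces $x=z$. So no product maps an outside point into the interior of its solution set. Now let $\Omega$ be the unit ball of $E$ and let $\|x_0\|=1$. The Bregman projection of $2x_0$ onto $\Omega$ is $x_0$. By (2.6), the assignment $2x_0\mapsto(1-t)x_0$ satisfies (3.1) for small $t>0$. It is not a limit of products with solution set $\Omega$.

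## References

[1] P. Bunpatcharacharoen, *Algorithm for system of equilibrium problems and Bregman totally asymptotically quasi-nonexpansive mappings in Banach spaces*, Thai J. Math., Special Issue ACFPTO2016 (2016), 153–168.

[2] L.M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys. **7** (1967), 200–217.

[3] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 313–318.

[4] H.H. Bauschke, J.M. Borwein and P.L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim. **42** (2003), 596–636.

[5] W. Takahashi and K. Zembayashi, *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal. **70** (2009), 45–57.

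[6] S. Reich and S. Sabach, *Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces*, Nonlinear Anal. **73** (2010), 122–135.

[7] V. Martín-Márquez, S. Reich and S. Sabach, *Bregman strongly nonexpansive operators in reflexive Banach spaces*, J. Math. Anal. Appl. **400** (2013), 597–614.

[8] S.S. Chang, L. Wang, X.R. Wang and C.K. Chan, *Strong convergence theorems for Bregman totally quasi-asymptotically nonexpansive mappings in reflexive Banach spaces*, Appl. Math. Comput. **228** (2014), 38–48.

[9] H.H. Bauschke, X. Wang and L. Yao, *General resolvents for monotone operators: characterization and extension*, in: Biomedical Mathematics: Promising Directions in Imaging, Therapy Planning and Inverse Problems, Medical Physics Publishing, Madison, 2010.

[10] K. Aoyama, Y. Kimura and W. Takahashi, *Maximal monotone operators and maximal monotone functions for equilibrium problems*, J. Convex Anal. **15** (2008), 395–409.

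[11] Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529.

[12] Z.B. Xu and G.F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl. **157** (1991), 189–210.

[13] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis, Vol. 1*, Amer. Math. Soc., Providence, 2000.

[14] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[15] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France **111** (1983), 429–448.

[16] A. Rahimi and B. Recht, *Random features for large-scale kernel machines*, Advances in Neural Information Processing Systems **20** (2007), 1177–1184.

[17] C. Bargetz and E. Medjic, *On the rate of convergence of iterated Bregman projections and of the alternating algorithm*, arXiv:1905.00605.
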